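\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rev}{\operatorname{rev}}

\title{The Triangle Inequalities Nearly Match Every\\ Polynomial-Size Linear Test of the Rationality Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A preference matrix lists, for each pair of $n$ candidates, the share of voters who favour the first over the second. Its {\em rationality number} is the least $k$ for which it can be explained by voters holding partial orders of width at most $k$. This number equals $1$ for the classically rationalizable matrices and can be as large as $\Omega(n/\log n)$. We determine, up to a factor $O(\log\log n)$, how small a rationality number can be certified by a polynomial-size linear system that every rationalizable matrix satisfies. The triangle inequalities certify $O(\log n\log\log n)$. In the other direction, every such system, even with auxiliary variables, admits a matrix of rationality number $\Omega(\log n)$. For each fixed $r$, the same lower bound is attained by matrices whose $r\times r$ principal submatrices are all rationalizable. We also find the exact limit of the rationality number along the lexicographic powers of any matrix. Finally, if the Unique Games Conjecture holds and $\mathrm{P}\ne\mathrm{NP}$, then no closed convex condition that holds for all rationalizable matrices and is decidable in polynomial time certifies any constant.
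\end{abstract}

\section{Introduction}

Suppose that we poll a population on every pair of $n$ candidates. Could the answers have come from people who each rank the candidates from best to worst? The oldest check, going back to Guilbaud~\cite{Gui53} and Marschak~\cite{Mar60}, is that the shares $p_{ij}$ obey the {\em triangle inequalities}
\[
p_{ij}\ \le\ p_{ih}+p_{hj}.
\]
This check is conclusive for five candidates and inconclusive for six~\cite{Dri80,Fis92}. Much effort has since gone into finding better ones.

\subsection{Testing Choice Data}

Totschnig, Vasishta and Vetta~\cite{TVV24} proposed a graded version of the question. They allow each voter a partial order, and measure the irrationality of the data by the width that these partial orders must have. Their measure also lets us grade the checks themselves. A check that lets some irrational data through is still informative if everything it lets through has small width.\\[0.1cm]
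\noindent{\sc The Rationality Certification Problem:} What is the smallest width that can be certified by a concise condition which all rationalizable data satisfy?\\[0.1cm]
\indent We show that, for linear conditions of polynomial size, the answer is $(\log n)^{1+o(1)}$. The triangle inequalities already achieve this.

\subsection{The Model}

A {\em preference matrix} $M=(p_{ij})$ on a finite set of candidates is non-negative, has zero diagonal, and satisfies $p_{ij}+p_{ji}=1$ for $i\ne j$. A {\em voter} is a strict partial order $\succ$ on the candidates. Her {\em width} is the size of her largest antichain. A random voter is {\em consistent} with $M$ if
\begin{equation}\tag{$\ast$}\label{eq:consistent}
\Prob\{i\succ j\}\ \le\ p_{ij}\qquad\text{for all } i\ne j.
\end{equation}
The {\em rationality number} $\alpha(M)$ is the least $k$ such that some random voter of width at most $k$ is consistent with $M$. This is the definition of~\cite{TVV24}, with a distribution in place of a finite electorate. When $M$ has rational entries the distribution can be taken rational, so the two agree. We call $M$ {\em rationalizable} if $\alpha(M)=1$. Passing to a principal submatrix does not increase $\alpha$.

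A {\em test} on $n$ candidates is a set $Q$ of preference matrices that contains every rationalizable one. Its {\em guarantee} is $\max_{M\in Q}\alpha(M)$. We study two kinds of concise test.

First, $M$ is {\em $r$-locally rationalizable} if each of its principal submatrices on at most $r$ candidates is rationalizable. Such a matrix meets every necessary condition for rationalizability, linear or not, that mentions at most $r$ candidates. In particular, for $r\ge3$ it satisfies the triangle inequalities.

Second, a test is {\em linear of size $s$} if it consists of the preference matrices $M$ for which some vector $y$ makes $(M,y)$ satisfy a given system of linear equations and $s$ linear inequalities. The coefficients and the number of auxiliary variables are unrestricted.

Two more notions will be useful. The {\em dilation} $\rho(M)$ is the least $\rho\ge1$ for which a random {\em total} order satisfies $\Prob\{i\succ j\}\le\rho\, p_{ij}$ for all $i\neq j$. It is infinite if there is no such $\rho$. If $M$ has candidate set $V$, its {\em lexicographic power} $M^{\odot t}$ has candidate set $V^t$. Its entry for distinct strings $x,y$ is $p_{x_jy_j}$, where $j$ is the first position at which they differ. Logarithms are natural unless a base is shown.

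\subsection{Examples}

\noindent{\tt Example I:} This is a classical counterexample; see~\cite{Fis92}. The candidates are $a_1,a_2,a_3$ and $b_1,b_2,b_3$. Set $p_{a_ib_j}=1$ for $i\ne j$, and split every other pair evenly. The triangle inequalities hold. A total order that respects the unanimous pairs has $b_i\succ a_i$ for at most one $i$, since otherwise $b_i\succ a_i\succ b_j\succ a_j\succ b_i$. But $\sum_i p_{b_ia_i}=\frac32$, so the matrix is not rationalizable.

Now rank all the $a$'s above all the $b$'s, and let a fair coin send each candidate to one of two chains. Any given pair remains comparable with probability $\frac12$. So this counterexample has rationality number only $2$.

\medskip
\noindent{\tt Example II:} Take four candidates with
\[
p_{a_1b_2}=p_{a_2b_1}=1,\qquad p_{a_1b_1}=p_{a_2b_2}=\varepsilon,\qquad p_{a_1a_2}=p_{b_1b_2}=\tfrac12 .
\]
A total order that respects the unanimous pairs has $a_i\succ b_i$ for some $i$. Hence $\rho(M)\ge\frac1{2\varepsilon}$. Yet $\alpha(M)\le2$, as witnessed by the two chains $\{a_1,a_2\}$ and $\{b_1,b_2\}$, each ordered at random. Thus even a huge dilation need not force a large width, because a voter can separate exactly the pairs that trouble her. This is the obstacle that our lower bounds must overcome.

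\subsection{Our Results}

Section~\ref{sec:prelim} collects some basic tools. In Section~\ref{sec:local} we bound the guarantee of the triangle inequalities, and of every test that examines boundedly many candidates at a time.

\begin{theorem}\label{thm:local}
There are absolute constants $c,C>0$ such that, for all $n\ge3$:
\begin{enumerate}
\item[(i)] Every preference matrix on $n$ candidates that satisfies the triangle inequalities has $\alpha(M)\le C\log n\log\log n$.
\item[(ii)] For every $r\ge3$, some $r$-locally rationalizable matrix on $n$ candidates has $\alpha(M)\ge c\,r^{-3}\log n$.
\end{enumerate}
\end{theorem}

Without the triangle inequalities, the rationality number can be $\Omega(n/\log n)$~\cite{TVV24}. Part~(i) is a short deduction from a theorem of Seymour, and the work lies in part~(ii). Its proof nests random digraphs of geometrically decreasing girth inside one another. Each level of the nesting in effect halves the number of chains available to a voter.

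Our main result, proved in Section~\ref{sec:linear}, extends the lower bound to all small linear tests.

\begin{theorem}\label{thm:linear}
There is an absolute constant $c>0$ such that, for all integers $n,d\ge2$, every linear test of size at most $n^d$ on $n$ candidates has guarantee at least $c\,d^{-4}\log n$.
\end{theorem}

So no linear test of polynomial size improves on the triangle inequalities by more than a factor $O(\log\log n)$. We do not close this last gap.

In Section~\ref{sec:powers} we obtain exact answers when the number of candidates is unrestricted. The first says that the phenomenon of Example~II disappears under lexicographic powers.

\begin{theorem}\label{thm:powers}
\leavevmode
\begin{enumerate}
\item[(i)] Every preference matrix satisfies $\lim_{t\to\infty}\alpha(M^{\odot t})=\lceil\rho(M)\rceil$, where both sides may be infinite.
\item[(ii)] Let $q$ be a positive integer. Among preference matrices that satisfy the triangle inequalities and whose entries are multiples of $1/q$, the largest rationality number is exactly $q$.
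\end{enumerate}
\end{theorem}

Section~\ref{sec:complexity} treats convex tests that need not be linear. Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, we show that closed convex tests decidable in polynomial time have unbounded guarantee.

\subsection{Literature Review}

The rationalizable matrices form the {\em linear ordering polytope}, surveyed in~\cite{Fis92}. Several results rule out concise {\em exact} descriptions of it. Fishburn~\cite{Fis90} showed that no finite family of simple linear conditions works for all $n$. Its extension complexity is $2^{\Theta(n)}$; see Davis-Stober et al.~\cite{DDFGR18}, whose lower bound rests on work of Maksimenko. Membership is NP-hard under Turing reductions; see, for instance,~\cite{CSZ26}. In our language these results exclude guarantee~$1$, but they leave open guarantee~$2$.

Totschnig, Vasishta and Vetta~\cite{TVV24} bounded the rationality number of half-integral matrices. For integral matrices they identified it with the dichromatic number of a tournament. By a theorem of Chalermsook et al.~\cite{CGKNT26}, it therefore cannot be approximated within $n^{1-\varepsilon}$ in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Integral matrices give no lower bound for our problem, since those that satisfy the triangle inequalities are rationalizable.

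The closest technical work concerns the minimum feedback arc set problem. Seymour~\cite{Sey95} and Even et al.~\cite{ENSS98} bounded the gap of its natural relaxation by $O(\log n\log\log n)$, and sparse random digraphs give a gap of $\Omega(\log n)$. Such gaps measure the dilation, so by Example~II they do not in themselves bound the rationality number from below.

We borrow two methods from this area. Charikar, Makarychev and Makarychev~\cite{CMM09} built locally consistent distributions by randomly cutting graphs of large girth. Our Lemma~\ref{lem:labelling} follows that idea, and uses a multiply monotone function~\cite{Wil56} to make the consistency exact. Chan, Lee, Raghavendra and Steurer~\cite{CLRS16}, building on Yannakakis~\cite{Yan91}, showed how such distributions defeat all small linear programs for constraint satisfaction; see also~\cite{KMR17}. Section~\ref{sec:linear} adapts their argument to orders. Lexicographic products are a standard means of amplification, used recently for digraphs in~\cite{CGKNT26,Haj26}. Here they serve to turn a lower bound against total orders into one against partial orders.

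\section{Preliminaries}\label{sec:prelim}

A {\em $k$-chain voter} partitions the candidates into at most $k$ chains and makes no comparison between different chains. By Dilworth's theorem~\cite{Dil50}, a voter of width at most $k$ becomes a $k$-chain voter once some of her comparisons are dropped. This preserves~\eqref{eq:consistent}. Hence, as observed in~\cite{TVV24}, we need only consider $k$-chain voters.

A {\em weighting} $w$ assigns a weight $w_{ij}\ge0$ to each ordered pair of distinct candidates. A voter {\em reverses} $(i,j)$ if $j\succ i$. Write
\[
\rev_w(\succ)=\sum_{j\succ i}w_{ij}\qquad\text{and}\qquad w(M)=\sum_{i\ne j}w_{ij}\,p_{ji}.
\]
Part (b) below is the usual duality between gaps and convex combinations; compare~\cite{CV02}.

\begin{lemma}\label{lem:basic}
Let $M$ be a preference matrix.
\begin{enumerate}
\item[(a)] If $\alpha(M)\le k$ and every $k$-chain voter has $\rev_w\ge b$, then $w(M)\ge b$.
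\item[(b)] Let $\rho\ge1$. If for every weighting $w$ some total order has $\rev_w\le\rho\,w(M)$, then $\rho(M)\le\rho$.
\item[(c)] $\alpha(M)\le\lceil\rho(M)\rceil$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), a consistent random voter has $\E[\rev_w]\le w(M)$.

For (b), let $U$ be the set of vectors that dominate $(\Prob\{j\succ i\})_{i\ne j}$ for some random total order. It is closed, convex and closed upwards. If $(\rho\,p_{ji})_{i\ne j}$ lies outside $U$, a separating functional has non-negative coefficients. These form a weighting that violates the hypothesis.

For (c), we may assume that $k=\lceil\rho(M)\rceil$ is finite. Draw a total order witnessing the dilation. Place each candidate independently and uniformly in one of $k$ chains, and let each chain inherit the order. Then $\Prob\{i\succ j\}\le\rho(M)p_{ij}/k\le p_{ij}$.
\end{proof}

We also need well-mixed digraphs of large girth. They come from the deletion method of Erd\H{o}s~\cite{Erd59}. The {\em girth} of an oriented graph will mean that of its underlying undirected graph. We write $\bar a$ for the average of a function $a$.

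\begin{lemma}\label{lem:graph}
For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For every integer $g\ge3$ there is an oriented graph $(V,A)$ of girth more than $g$, with $g\le|V|\le e^{C_\eta g}$, such that
\begin{equation}\label{eq:mixing}
\frac1{|A|}\sum_{(u,v)\in A}b(u)\,a(v)\ \ge\ \bar a\,\bar b-\eta\qquad\text{for all } a,b:V\to[0,1].
\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta=\lceil16/\eta^2\rceil$ and $|V|=N=(2\Delta)^g$. Draw $\Delta N$ arcs independently and uniformly from $V\times V$. Fix $S,T\subseteq V$. By Hoeffding's inequality, the probability that fewer than $(|S||T|/N^2-\eta/2)\Delta N$ arcs lie in $S\times T$ is at most $e^{-\eta^2\Delta N/2}\le e^{-8N}$. The probability that this happens for some $S,T$ is therefore less than $\frac12$.

The expected number of undirected cycles of length $j$, counting loops and parallel pairs, is at most $N^j(\Delta N)^j(2/N^2)^j=(2\Delta)^j$. The sum over $j\le g$ is at most $2N$. So with probability at least $\frac12$ there are at most $4N\le\eta\Delta N/2$ such cycles.

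Take an outcome with both properties and delete an arc from each of these cycles. At least $(|S||T|/N^2-\eta)\Delta N$ arcs remain in each $S\times T$, and $0<|A|\le\Delta N$. This gives~\eqref{eq:mixing} for indicator functions. The general case follows by bilinearity.
\end{proof}

\section{Locally Rationalizable Matrices}\label{sec:local}

\subsection{An Upper Bound from the Triangle Inequalities}

We use the weighted form of Seymour's theorem.

\begin{theorem}[\cite{Sey95,ENSS98}]\label{thm:seymour}
There is an absolute constant $C_0$ with the following property. Let a digraph on $n\ge3$ vertices have non-negative arc weights $w$ and non-negative arc lengths $\ell$, with every directed cycle of length at least $1$. Then it can be made acyclic by deleting arcs of total weight at most $C_0\log n\log\log n\cdot\sum_e w_e\ell_e$. \qed
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:local}(i)]
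In the complete digraph on the candidates, give the arc $(i,j)$ length $p_{ji}$. By the triangle inequalities, a cycle $(i_1,\dots,i_m)$ has length
\begin{equation}\label{eq:cycle}
p_{i_2i_1}+\dots+p_{i_mi_{m-1}}+p_{i_1i_m}\ \ge\ p_{i_mi_1}+p_{i_1i_m}\ =\ 1 .
\end{equation}
Given a weighting $w$, apply Theorem~\ref{thm:seymour} and take a total order that reverses none of the remaining arcs. It has $\rev_w\le C_0\log n\log\log n\cdot w(M)$. Parts (b) and (c) of Lemma~\ref{lem:basic} finish the proof.
\end{proof}

\subsection{Local Labellings}

An {\em $r$-local labelling} of a set $X$ uses a finite totally ordered set of labels. For each $S\subseteq X$ with $|S|\le r$, it gives a distribution on label vectors $(z_x)_{x\in S}$. These distributions must agree under restriction to subsets. For $r\ge2$, the {\em matrix} of the labelling is
\[
p_{xy}=\Prob\{z_x>z_y\}+\tfrac12\,\Prob\{z_x=z_y\}\qquad(x\ne y).
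\]
This matrix is $r$-locally rationalizable: rank the members of $S$ by their labels and break ties uniformly at random.

\begin{lemma}\label{lem:labelling}
Let $r\ge3$ and $R\ge2$ be integers. An oriented graph of girth more than $r^2R$ has an $r$-local labelling with $R$ labels such that $\Prob\{z_u>z_v\}\ge1-3r/R$ for every arc $(u,v)$.
\end{lemma}
\begin{proof}
Paths in this proof ignore orientation. Call two vertices {\em close} if their distance is less than $R$. They are then joined by exactly one path of length less than $R$, their {\em short path}.

Fix $S$ with $|S|\le r$, and let $F_S$ consist of $S$ and the short paths between its close pairs. It has fewer than $r^2R$ edges, so it is a forest. Its leaves lie in $S$, so fewer than $r$ of its vertices have degree three or more. Cutting $F_S$ at those vertices and at $S$ divides its edges into fewer than $2r$ paths, which we call {\em segments}. For a set $K$ of segments, let $\ell(K)$ be their total length.

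Put $\kappa(x)=\max(1-x/R,0)^{2r}$. This function has $2r-1$ continuous derivatives, and $(-1)^j\kappa^{(j)}\ge0$ for $j\le 2r-1$. Define
\[
\pi(K)=\sum_{K'\supseteq K}(-1)^{|K'\setminus K|}\,\kappa(\ell(K')).
\]
If the segments outside $K$ have lengths $\ell_1,\dots,\ell_j$, then
\[
\pi(K)=\int_0^{\ell_1}\!\!\cdots\!\int_0^{\ell_j}(-1)^j\kappa^{(j)}\big(\ell(K)+x_1+\dots+x_j\big)\,dx_j\cdots dx_1\ \ge\ 0 .
\]
By M\"obius inversion, $\sum_{K\supseteq L}\pi(K)=\kappa(\ell(L))$ for every $L$. As $\kappa(0)=1$, we see that $\pi$ is a probability distribution. Keep a random set $K$ of segments drawn from $\pi$. Then
\begin{equation}\label{eq:kept}
\Prob\{L\subseteq K\}=\kappa(\ell(L)).
\end{equation}

Each component of the kept forest, including each isolated vertex of $S$, has exactly $R$ labellings by $\{0,\dots,R-1\}$ in which $z_u\equiv z_v+1\pmod R$ for all its arcs $(u,v)$. Choose one uniformly, independently for each component, and read off the labels of $S$.

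We check that the distribution induced on $S'\subseteq S$ does not depend on $S$. Write $u\sim v$ if $u$ and $v$ lie in the same component. If they are not close, any path between them has length at least $R$, so $\Prob\{u\sim v\}=0$ by~\eqref{eq:kept}. If they are close, then $u\sim v$ exactly when their short path is kept. So a given family of close pairs in $S'$ are all related with probability $\kappa(\ell)$, where $\ell$ is the number of edges in the union of their short paths. These probabilities do not involve $S$, and by inclusion--exclusion they determine the law of $\sim$ on $S'$. Given $\sim$, the label differences inside each class are fixed by the short paths, and the classes receive independent uniform shifts. This proves consistency.

Finally, for an arc $(u,v)$ we have $\Prob\{u\sim v\}=\kappa(1)\ge1-2r/R$. When $u\sim v$, we get $z_u>z_v$ unless $z_v=R-1$, an event of probability $1/R$.
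\end{proof}

\subsection{A Lower Bound for Locally Rationalizable Matrices}

The next lemma underlies both Theorem~\ref{thm:local}(ii) and Theorem~\ref{thm:linear}.

\begin{lemma}\label{lem:main}
There is an absolute constant $C_1$ with the following property. For all integers $r\ge3$ and $k\ge1$, there is a set $X$ of $m$ candidates, where $200r^2\le m\le e^{C_1r^3k}$, and a weighting $w$ on $X$ of total weight at most $m$, such that:
\begin{enumerate}
\item[(a)] every $k$-chain voter on $X$ has $\rev_w\ge\frac12$;
\item[(b)] $X$ has an $r$-local labelling with at most $m$ labels whose matrix $M^*$ has $w(M^*)\le\frac14$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $t$ with $2k\le2^t<4k$. For $1\le i\le t$, put
\[
R_i=\big\lceil400\,r\,2^{(t+i)/2}\big\rceil ,
\]
and let $(V_i,A_i)$ be given by Lemma~\ref{lem:graph} with $\eta=\frac1{32}$ and $g=r^2R_i$.

Let $X_0$ be a single candidate, with the empty weighting $w_0$. Let $X_i=V_i\times X_{i-1}$, and call $\{v\}\times X_{i-1}$ the {\em fibre} of $v$. The weighting $w_i$ has two parts. Inside each fibre it is a copy of $w_{i-1}/|V_i|$. Between fibres, it spreads a total weight of $2^{i+3}$ evenly over the pairs $\big((u,x),(v,y)\big)$ with $(u,v)\in A_i$ and $x,y\in X_{i-1}$.

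Take $X=X_t$ and $w=w_t$. The numbers $R_i$ grow geometrically, so
\[
\log m=\sum_i\log|V_i|=O\Big(r^2\sum_iR_i\Big)=O(r^3k).
\]
Also $m\ge r^2R_t\ge200r^2$. The total weight is $\sum_i2^{i+3}<2^{t+4}\le m$.

\medskip
\noindent{\em Proof of (a).} We show by induction on $i$ that every chain $S\subseteq X_i$, however it is ordered, reverses pairs of total $w_i$-weight at least
\begin{equation}\label{eq:chain}
\frac{|S|}{|X_i|}-2^{-i}.
\end{equation}
Summing this over the chains of a voter on $X_t$ gives $\rev_w\ge1-k2^{-t}\ge\frac12$, as required.

For $i=0$ the bound is trivial. Let $i\ge1$ and $\theta=2^{1-i}$. Let $f(v)$ be the fraction of the fibre of $v$ that lies in $S$, and put $h(v)=\min(f(v)/\theta,1)$. Thus
\[
f(v)=\max(f(v)-\theta,0)+\theta h(v).
\]
By induction, the weight reversed inside the fibres is at least the average of $\max(f-\theta,0)$. So it suffices to show that the weight reversed between fibres is at least $\theta\bar h-\theta/2$. This is clear if $\bar h\le\frac12$. Assume that $\bar h>\frac12$.

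For each $v$, spread a mass $h(v)$ evenly over the members of $S$ in its fibre. Each of them receives at most $1/(\theta|X_{i-1}|)$. Cut the chain into an upper and a lower half of equal mass, dividing the mass of one candidate between the halves if necessary. Let $a(v)$ and $b(v)$ be the masses that the fibre of $v$ contributes to the upper and lower half, respectively. Then $a$ and $b$ take values in $[0,1]$, and $\bar a=\bar b>\frac14$.

Consider an arc $(u,v)\in A_i$. At least a $\theta b(u)$ fraction of the fibre of $u$ has mass in the lower half. At least a $\theta a(v)$ fraction of the fibre of $v$ has mass in the upper half. Since $u\ne v$, every candidate of the second kind is ranked above every candidate of the first kind. By~\eqref{eq:mixing}, the weight reversed between fibres is at least
\[
2^{i+3}\,\theta^2\Big(\frac1{16}-\frac1{32}\Big)\ =\ \frac\theta2\ \ge\ \theta\bar h-\frac\theta2 .
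\]
This proves~\eqref{eq:chain}.

\medskip
\noindent{\em Proof of (b).} Give $X_0$ a single label. We label $X_i$ by ordered pairs, compared lexicographically. Given at most $r$ candidates in $X_i$, draw the first components from the labelling of $V_i$ in Lemma~\ref{lem:labelling}, so that candidates in one fibre share their first component. Draw the second components from the labelling of $X_{i-1}$, independently in each fibre and independently of the first components. These distributions agree under restriction. In the end we use $\prod_iR_i\le m$ labels.

Let $M_i$ be the matrix of the labelling of $X_i$. On each fibre it equals $M_{i-1}$. If $(u,v)\in A_i$, and $x$ and $y$ lie in the fibres of $u$ and $v$ respectively, then $p_{yx}\le3r/R_i$. Hence $w_i(M_i)\le w_{i-1}(M_{i-1})+2^{i+3}\cdot3r/R_i$. For $M^*=M_t$ this gives
\[
w(M^*)\ \le\ \frac{24}{400}\sum_{i=1}^t2^{(i-t)/2}\ \le\ \frac{24}{400}\cdot4\ <\ \frac14 . \qedhere
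\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(ii)]
Let $k=\lfloor\log n/(C_1r^3)\rfloor$. It suffices to find an $r$-locally rationalizable matrix with rationality number more than $k$. This is trivial if $k=0$. Otherwise take $M^*$ from Lemma~\ref{lem:main}. It is $r$-locally rationalizable, it has $m\le n$ candidates, and $\alpha(M^*)>k$ by Lemma~\ref{lem:basic}(a). Add $n-m$ candidates who are unanimously ranked last, in a fixed order. This preserves local rationalizability and does not decrease $\alpha$.
\end{proof}

\section{Linear Tests}\label{sec:linear}

A linear test can reject any one matrix, so the matrix $M^*$ alone proves nothing about it. Following~\cite{CLRS16}, we place the set $X$ at a random position among many more candidates. There a small test is barely more powerful than a local one.

\subsection{Few Coordinates Matter}

We use Fourier analysis on $\Z_\Lambda^n$ with the uniform measure. The {\em support} of a character is the set of coordinates on which it depends, and its {\em degree} is the size of its support. The following is a version of Chang's lemma~\cite{Cha02}, used in the same way in~\cite{CLRS16}.

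\begin{lemma}\label{lem:junta}
Let $f:\Z_\Lambda^n\to[0,T]$ have mean $1$, and let $\eta>0$. There is a set $J$ of at most $2r\eta^{-2}\log T$ coordinates that contains the support of every character $\chi$ of degree at most $r$ with $|\widehat f(\chi)|\ge\eta$.
\end{lemma}
\begin{proof}
Take a maximal sequence $\chi_1,\dots,\chi_L$ of such characters in which each support contains a coordinate outside the earlier supports. Let $J$ be the union of their supports. By maximality, we need only show that $L\le2\eta^{-2}\log T$.

Choose complex numbers $\omega_j$ of modulus $1$ so that $Y_j=\operatorname{Re}(\omega_j\chi_j)$ has $\E[fY_j]\ge\eta$. Let $Y=\sum_jY_j$. We have $|Y_j|\le1$, and $Y_j$ averages to zero over its new coordinate, on which $Y_1,\dots,Y_{j-1}$ do not depend. Applying Hoeffding's lemma for $j=L,\dots,1$ in turn gives $\E[e^{\eta Y}]\le e^{L\eta^2/2}$. By Jensen's inequality for the density $f$,
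\[
e^{L\eta^2}\ \le\ \E[fe^{\eta Y}]\ \le\ Te^{L\eta^2/2}. \qedhere
\]
\end{proof}

\subsection{A Lower Bound for Linear Tests}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $r=2d+6\le5d$ and $k=\lfloor\log n/(20C_1r^4)\rfloor$. We show that the guarantee exceeds $k$. Suppose that it does not, so that $k\ge1$. Take $X$, $w$ and the labelling from Lemma~\ref{lem:main}. By the choice of $k$,
\begin{equation}\label{eq:large}
n\ \ge\ m^{20r}.
\end{equation}
Identify the labels, in order, with $\Z_\Lambda=\{0,\dots,\Lambda-1\}$, where $\Lambda\le m$. For a label vector $z$, let $M_z$ be the preference matrix with $p_{ij}=1$, $\frac12$ or $0$ according as $z_i>z_j$, $z_i=z_j$ or $z_i<z_j$. It is rationalizable. Define $F:\Z_\Lambda^X\to[0,m]$ by $F(\zeta)=w(M_\zeta)$.

\medskip
\noindent{\em Step 1: Writing $F$ in terms of slacks.} Add to the system the equations and inequalities saying that $M$ is a preference matrix. For every $z\in\Z_\Lambda^n$, fix a solution $(M_z,y_z)$. The slack of each inequality at this solution is a non-negative function of $z$. Discard the slacks that vanish identically, scale the others to have mean $1$, and add the constant function $1$. We obtain functions $f_1,\dots,f_s$, where $s\le n^d+n^2+1\le n^{d+2}$.

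Let $\sigma:X\to[n]$ be an injection, and let $M^\sigma$ denote the corresponding principal submatrix of $M$. Every solution $(M,y)$ has $\alpha(M^\sigma)\le k$. Hence it has $w(M^\sigma)\ge\frac12$, by Lemmas~\ref{lem:basic}(a) and~\ref{lem:main}(a). By the affine form of Farkas' lemma there are $\lambda_i\ge0$, depending on $\sigma$, such that
\[
F(z\circ\sigma)-\tfrac12=\sum_{i=1}^s\lambda_if_i(z)\qquad\text{for all } z\in\Z_\Lambda^n .
\]
It follows that
\begin{equation}\label{eq:lambda}
\sum_i\lambda_i\le m\qquad\text{and}\qquad\lambda_i\cdot\max f_i\le m\quad\text{for each } i.
\end{equation}
Put $f_i^\sigma(\zeta)=\E[f_i(z)\mid z\circ\sigma=\zeta]$. These functions on $\Z_\Lambda^X$ are non-negative, have mean $1$, and satisfy
\begin{equation}\label{eq:factor}
F-\tfrac12=\sum_i\lambda_if_i^\sigma .
\end{equation}
The Fourier coefficients of $f_i^\sigma$ are those of $f_i$ at the characters supported in $\sigma(X)$.

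\medskip
\noindent{\em Step 2: Choosing $\sigma$.} Set
\[
K=m^{2r},\qquad\eta=\frac1{10mK},\qquad T=10mKs.
\]
There are at most $(m\Lambda)^r\le K$ characters of degree at most $r$ on $\Z_\Lambda^X$. Call $i$ {\em light} if $\max f_i\le T$, and {\em heavy} otherwise. For light $i$, let $J_i$ be the set given by Lemma~\ref{lem:junta}. By~\eqref{eq:large} we have $T\le n^r$. Using also $m\ge200r^2$, we get
\[
m|J_i|\ \le\ 200r^2m^{4r+3}\log n\ \le\ m^{5r}\log n\ \le\ n^{1/4}\log n\ \le\ \sqrt n .
\]
For a uniformly random injection $\sigma$, the probability that $|\sigma^{-1}(J_i)|\ge r$ is at most
\[
\binom mr\Big(\frac{|J_i|}n\Big)^r\ \le\ n^{-r/2}\ <\ \frac1s .
\]
So we may fix $\sigma$ with $|\sigma^{-1}(J_i)|<r$ for every light $i$.

\medskip
\noindent{\em Step 3: Evaluating at the local labelling.} Define a linear functional $\pE$ on functions on $\Z_\Lambda^X$ as follows. For a character $\chi$ of degree at most $r$, let $\pE\chi$ be its expectation under the local labelling of its support. For all other characters, let $\pE\chi=0$. Then $|\pE\chi|\le1$, and $\pE$ is real on real functions. By consistency, $\pE$ gives the expectation under the local labelling of any function of at most $r$ coordinates. As $F$ is a sum of functions of two coordinates,
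\begin{equation}\label{eq:negative}
\pE\big[F-\tfrac12\big]=w(M^*)-\tfrac12\le-\tfrac14 .
\end{equation}

Let $i$ be light. The Fourier terms of $f_i^\sigma$ supported in $\sigma^{-1}(J_i)$ add up to its conditional expectation given those coordinates. This is a non-negative function of fewer than $r$ coordinates, so $\pE$ is non-negative on it. Every other term of degree at most $r$ has a coefficient of modulus less than $\eta$. Hence $\pE f_i^\sigma\ge-\eta K$.

Let $i$ be heavy. All Fourier coefficients of $f_i^\sigma$ have modulus at most $1$, so $\pE f_i^\sigma\ge-K$. Moreover $\lambda_i\le m/T$ by~\eqref{eq:lambda}.

Applying $\pE$ to~\eqref{eq:factor} and using~\eqref{eq:lambda}, we obtain
\[
\pE\big[F-\tfrac12\big]\ \ge\ -m\eta K-\frac{smK}T\ =\ -\frac15 .
\]
This contradicts~\eqref{eq:negative}.
\end{proof}

\section{Lexicographic Powers}\label{sec:powers}

Lemma~\ref{lem:main} used special digraphs in order to keep the number of candidates small. If we may use many more levels, then any weighting can be amplified, and nothing is lost in the limit.

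\subsection{Random Chains Are Optimal in the Limit}

Let $w$ be a weighting on $V$ of total weight $1$, viewed as a distribution on pairs. Let $\mu$ be the average of its two marginals. We define a distribution $w^{(t)}$ on pairs in $V^t$. Choose $j\in[t]$ uniformly. Then independently choose a prefix $z$ from $\mu^{j-1}$, a pair $(u,v)$ from $w$, and suffixes $x,y$ from $\mu^{t-j}$. Output the pair of strings $(zux,zvy)$. For every preference matrix $M$ on $V$, we have $w^{(t)}(M^{\odot t})=w(M)$.

\begin{lemma}\label{lem:power}
If every total order on $V$ has $\rev_w\ge\gamma\ge0$, then every $k$-chain voter on $V^t$ has
\[
\rev_{w^{(t)}}\ \ge\ \frac\gamma k-\frac2{\sqrt t}.
\]
\end{lemma}
\begin{proof}
Fix the voter. For a string $z$ of length at most $t$, let $\pi^z_c$ be the probability that a $\mu$-random completion of $z$ lies in chain $c$. Thus $\pi^z\in\mathbb R^k$ is a probability vector.

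Fix a prefix $z$ of length $j-1$. Each chain $c$ defines a random total order on $V$, as follows. For each $u$ with $\pi_c^{zu}>0$, independently draw a completion of $zu$ conditioned to lie in chain $c$. Rank these $u$ as the voter ranks their completions, and put the other elements of $V$ last. Let $\beta_c(u,v)$ be the probability that this order reverses $(u,v)$. By hypothesis, $\E_{(u,v)\sim w}\,\beta_c(u,v)\ge\gamma$.

Given $z,u,v$, the voter reverses $(zux,zvy)$ with probability
\[
\sum_c\pi_c^{zu}\pi_c^{zv}\beta_c(u,v)\ \ge\ \sum_c(\pi_c^z)^2\beta_c(u,v)-\|\pi^{zu}-\pi^z\|_2-\|\pi^{zv}-\pi^z\|_2 .
\]
Here we used Cauchy--Schwarz and the fact that probability vectors have Euclidean norm at most $1$. Since $\sum_c(\pi_c^z)^2\ge1/k$, averaging over $j$, $z$ and $(u,v)$ gives
\[
\rev_{w^{(t)}}\ \ge\ \frac\gamma k-\frac2t\sum_{j=1}^t\E_{z\sim\mu^{j-1},\,u\sim\mu}\|\pi^{zu}-\pi^z\|_2 .
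\]
Along the prefixes of a $\mu$-random string, the vectors $\pi^z$ form a martingale in the unit ball. The expected squared norms of its increments therefore sum to at most $1$. By Cauchy--Schwarz, the sum in the last display is at most $\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:powers}(i)]
Suppose that $\rho(M)$ is finite. For each prefix, draw a total order on $V$ that witnesses it. Compare two strings by the order attached to their longest common prefix. This shows that $\rho(M^{\odot t})\le\rho(M)$. So $\alpha(M^{\odot t})\le\lceil\rho(M)\rceil$ for all $t$, by Lemma~\ref{lem:basic}(c).

Conversely, let $k<\rho(M)$ be a positive integer. By Lemma~\ref{lem:basic}(b), there is a weighting $w$ for which the minimum $\gamma$ of $\rev_w$ over total orders exceeds $k\,w(M)$. Scale it to have total weight $1$. For all large $t$,
\[
w^{(t)}(M^{\odot t})=w(M)<\frac\gamma k-\frac2{\sqrt t}.
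\]
Lemmas~\ref{lem:power} and~\ref{lem:basic}(a) now give $\alpha(M^{\odot t})>k$.
\end{proof}

\subsection{Matrices with Bounded Denominators}

Call a matrix {\em $q$-integral} if its entries are multiples of $1/q$. Example~I is an extremal matrix for $q=2$.

\begin{proof}[Proof of Theorem~\ref{thm:powers}(ii)]
Let $M$ be $q$-integral and satisfy the triangle inequalities. By~\eqref{eq:cycle}, the pairs $(i,j)$ with $p_{ij}=1$ form an acyclic digraph. Take a total order that reverses none of them. Whenever it has $i\succ j$, we have $p_{ij}\ge1/q$. Thus $\rho(M)\le q$, and so $\alpha(M)\le q$.

For the lower bound we may assume that $q\ge2$. Take $(V,A)$ from Lemma~\ref{lem:graph} with $\eta=1/(5q^2)$ and $g=q+1$. Every acyclic set $S\subseteq V$ has $|S|<|V|/q$. To see this, cut a topological order of $S$ into two halves, dividing one vertex if necessary. No arc runs from the second half to the first, so~\eqref{eq:mixing} gives $\big(|S|/(2|V|)\big)^2\le\eta$.

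Create candidates $v^-$ and $v^+$ for each $v\in V$. Give the pair $(v^-,v^+)$ length $1/q$. For $(u,v)\in A$, give $(u^+,v^-)$ length $0$. Give every other ordered pair length $1$. Then every directed cycle has length at least $1$. Lower the lengths to a minimal function $\ell$ that has this property and whose values are non-negative multiples of $1/q$. (Compare Nutov and Penn~\cite{NP95}.)

By minimality, $\ell$ satisfies the triangle inequalities. Indeed, lowering $\ell(i,j)$ to $\ell(i,h)+\ell(h,j)$ creates no short cycle. Given this, lowering $\ell(i,j)$ to $1-\ell(j,i)$ creates no short cycle either. Hence $\ell(i,j)+\ell(j,i)=1$. So $p_{ji}=\ell(i,j)$ defines a $q$-integral preference matrix $M$ that satisfies the triangle inequalities.

Consider a random total order witnessing $\rho(M)$. With probability one it has $u^+\succ v^-$ for all $(u,v)\in A$, and then $\{v:v^-\succ v^+\}$ is acyclic. So some $v$ has $\Prob\{v^+\succ v^-\}>1-1/q$. As $p_{v^+v^-}\le1/q$, we get $\rho(M)>q-1$. By part~(i), $\alpha(M^{\odot t})=q$ for large $t$.

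The matrix $M^{\odot t}$ is $q$-integral, and it remains to check its triangle inequalities. Given three strings, look at the first position at which they do not all agree. If the three symbols are distinct, the inequalities are inherited from $M$. Otherwise two of the strings have the same entry against the third, and the inequalities are immediate.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}

Theorem~\ref{thm:linear} does not cover semidefinite tests, or exponentially large families of inequalities that can be checked efficiently. For these we have a conditional result. It relies on the hardness of the maximum acyclic subgraph problem.

\begin{theorem}[\cite{GHMRC11}]\label{thm:mas}
Assume the Unique Games Conjecture, and fix $\varepsilon>0$. Given a weighting $w$ of total weight $1$, it is NP-hard to distinguish the case in which some total order has $\rev_w\le\varepsilon$ from the case in which every total order has $\rev_w\ge\frac12-\varepsilon$. \qed
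\end{theorem}

\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. For each $n$, let $Q_n$ be a closed convex test on $n$ candidates. If membership in these tests can be decided in polynomial time, then their guarantees are unbounded.
\end{theorem}
\begin{proof}
Suppose that every guarantee is at most $k$. View $Q_n$ in the coordinates $(p_{ij})_{i<j}$. We first find a ball inside it. Take a total order in which $i$ is immediately above $j$, and mix it equally with the order that reverses every pair except this one. The resulting matrix has $p_{ij}=1$ and splits all other pairs evenly. By convexity, $Q_n$ contains the ball of radius $1/(2n)$ about the point $(\frac12,\dots,\frac12)$. It also lies in the unit cube. For a convex body with known inner and outer balls, a membership algorithm yields approximate linear optimization in polynomial time~\cite[Section~4.3]{GLS88}.

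Take an instance $w$ on $V$ from Theorem~\ref{thm:mas}, with $\varepsilon=1/(20k)$. Let $t=(24k)^2$ and $n=|V|^t$. As $t$ is constant, we can compute $w^{(t)}$ in polynomial time, and then estimate $\min_{M\in Q_n}w^{(t)}(M)$ to within $1/(20k)$.

In the first case, the lexicographic power of a good total order shows that this minimum is at most $1/(20k)$. In the second case, Lemmas~\ref{lem:power} and~\ref{lem:basic}(a) show that it is at least
\[
\frac1{3k}-\frac1{12k}=\frac1{4k}.
\]
So we can tell the two cases apart in polynomial time, a contradiction.
\end{proof}

\end{document}
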